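# On the Number of Trees in a Voting Ensemble from a Monomial Expansion Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much the trees of a majority-vote forest must grow when the forest is given fewer of them. The majority of $d$ binary features is computed by $d$ decision stumps. Trees of polynomial size were known to suffice when a constant number of trees is removed, while the known lower bound was superpolynomial only for forests of $o(d/\log d)$ trees. We close this gap: polynomial size is possible if and only if the number of removed trees is bounded. More precisely, with $d-2c$ trees the optimal tree size is $(\Theta(d/c))^{\lceil c/2\rceil}$, uniformly for $1\le c\le d^{1/4}/\ln^3 d$. Removing at least $d^{1/4}$ trees forces size $\exp(\Omega(d^{1/4}))$. The lower bounds come from a rigidity theorem for the vote count, which we prove by examining its monomial coefficients.

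## 1 Introduction

Tree ensembles such as random forests [4] are among the most widely used classifiers. Their storage and prediction costs depend on the number of trees and on the size of each tree. It is therefore natural to ask at what rate one of these resources can be exchanged for the other.

Formally, let $f^1,\dots,f^n:\{0,1\}^d\to\{0,1\}$ be decision trees, with $n$ odd. The ensemble predicts
$$
F(\mathbf x)=\mathbf 1\big[V(\mathbf x)>n/2\big],\quad\text{where } V(\mathbf x)=\sum_{i=1}^n f^i(\mathbf x). \tag{1}
$$
What such an ensemble can represent depends on three quantities:

- the number $n$ of trees,
- the number $s$ of leaves allowed in each tree,
- the number of ensemble layers, which is one in (1).

The basic test case is the majority of $d$ features, which is itself a vote of $d$ stumps. Let $s(d,n)$ be the least tree size with which $n$ trees compute it. Kumano and Akutsu [5] proved a lower bound of the form $2^{\Omega(d/n)}$. Akutsu, Melkman and Takasu [6] proved that $s(d,n)$ is polynomial when $d-n$ is constant. These results leave open whether polynomial size is possible anywhere between $n\approx d/\log d$ and $n=d-\omega(1)$.

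We show that it is not. We also find the exact exponent in the polynomial regime:
$$
s(d,d-2c)=\Theta\big(d^{\lceil c/2\rceil}\big)\quad\text{for every fixed }c\ge1 .
$$
Theorem 3 gives the full statement, which allows $c$ to grow.

Our use of monomial coefficients resembles the method that Zhang, Cui and Gouza [1], following [2, 3], apply to ensembles of sigmoidal models. They expand the ensemble output in monomials, isolate coefficients by alternating sums and derivatives, and deduce how many unit models are needed. For voting trees, the coefficients are integers. We show that an alternating sum measuring the nonlinearity of $V$ is smaller than one, and hence zero. This forces a forest of small trees to count the ones of its input exactly on a large region. A second coefficient extraction shows how many leaves such counting takes.

Section 2 reviews earlier work, and Section 3 fixes terminology. Section 4 proves the rigidity of the vote count. Section 5 derives the size bounds and compares one ensemble layer with several. Section 6 illustrates the results, and Section 7 concludes.

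## 2 Related Works

Our results draw on three lines of research.

**Size of Ensembles**: The papers [1, 2, 3] compare the numbers of smooth units that shallow and deep models need for a product. Vidal and Schiffer [7] study the replacement of a forest by a single tree, and Zhou and Feng [8] propose forests with several layers. The closest works to ours are [5] and [6]. Our upper bound refines the approach of [6], in which the remaining trees adjust their votes to account for omitted features.

**Circuits for Majority**: Kulikov and Podolskii [9] asked how small the fan-in of a majority of majorities can be if it computes majority. See [10, 11, 12, 13] for constructions and lower bounds. There the voters are threshold gates of limited fan-in, whereas a small tree can be non-monotone and can depend on every feature. Lecomte, Ramakrishnan and Tan [14] allow an arbitrary combining function and show that $\Theta((d/k)\log k)$ functions of $k\ll d$ variables are needed. Theorem 1 shows that when the combining function is a vote and $k\le (d/64)^{1/4}$, all $d$ voters are needed.

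**Polynomial Methods**: Lemma 2 adapts the certificate and block sensitivity arguments of Nisan [15] and Nisan and Szegedy [16] to integer-valued functions on one layer of the cube. Boolean versions on such domains appear in [17]. The greedy removal of long paths in Theorem 2 is a standard device from proof complexity [18]. The linear functional in Lemma 3 is in the spirit of the pseudo-expectations used for knapsack lower bounds [19].

## 3 Notations and Terminology Definitions

### 3.1 Notations

Bold letters denote vectors and calligraphic letters denote sets. We write $[d]=\{1,\dots,d\}$, $|\mathbf x|$ for the number of ones in $\mathbf x$, $\mathbf e_i$ for a unit vector, and $\mathbf 1_{\mathcal U}$ for the indicator vector of $\mathcal U$. The coefficient of $t^N$ in a power series $P$ is $[t^N]P$.

Throughout, $d$ and $n\le d$ are odd, and
$$
n=d-2c,\qquad w=\frac{d-1}{2},\qquad h=\frac{n-1}{2}=w-c .
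$$

### 3.2 Terminology Definitions

**Definition 1 (Decision Tree).** Each internal node queries one feature, and each leaf is labeled $0$ or $1$. The *size* of a tree is its number of leaves. We may assume that no path queries a feature twice. For a leaf $\lambda$, the sets $\mathcal Z_\lambda$ and $\mathcal O_\lambda$ consist of the features found to be $0$ and $1$, respectively, on the path to $\lambda$.

**Definition 2 (Majority Forest).** Trees $f^1,\dots,f^n$ form a *majority forest* if, for every $\mathbf x\in\{0,1\}^d$,
$$
V(\mathbf x)\ge h+1\iff|\mathbf x|\ge w+1 .
$$
We write $L$ for the total number of leaves, so $L\ge 2$. The quantity $s(d,n)$ is the least $s$ for which some majority forest has $n$ trees of size at most $s$.

**Definition 3 (Subcube and Depth).** A *subcube* $\mathcal Q$ is obtained by fixing some coordinates and leaving the others free. Its $j$-th *layer* is $\mathcal Q_j=\{\mathbf x\in\mathcal Q:|\mathbf x|=j\}$, where fixed ones are counted in $|\mathbf x|$. A tree has *depth at most $k$ on $\mathcal Q$* if it queries at most $k$ free coordinates on every input from $\mathcal Q$.

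If at most $w$ coordinates are fixed, both *middle layers* $\mathcal Q_w$ and $\mathcal Q_{w+1}$ are nonempty.

## 4 Vote Count of a Majority Forest

Definition 2 only specifies on which side of $n/2$ the vote count lies. In this section we show that, for small trees, it determines the count exactly on a large region.

### 4.1 Monomial Expansion

Every $G:\{0,1\}^r\to\mathbb R$ has a unique expansion
$$
G(\mathbf z)=\sum_{\mathcal S\subseteq[r]}\widehat G(\mathcal S)\prod_{i\in\mathcal S}z_i,
\qquad
\widehat G(\mathcal S)=\sum_{\mathcal U\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal U|}\,G(\mathbf 1_{\mathcal U}). \tag{2}
$$
The *degree* of $G$ is the degree of this polynomial. A tree is the sum of the indicators of its leaves labeled $1$. Hence, if all trees have depth at most $k$ on $\mathcal Q$, then $V$ has degree at most $k$ in the free coordinates of $\mathcal Q$.

The only external result we need is Markov's inequality [20]: if a real polynomial $P$ of degree at most $k$ maps $[0,1]$ into an interval of length $R$, then $|P'|\le k^2R$ on $[0,1]$.

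**Lemma 1.** *Let $G:\{0,1\}^r\to\mathbb R$ have degree at most $k$ and take values in an interval of length $R$. Then*
$$
\Big|\sum_i\widehat G(\{i\})\Big|\le k^2R,\qquad
\Big|\sum_{i<j}\widehat G(\{i,j\})\Big|\le k^4R .
$$
*If $G$ is not constant, then $G(\mathbf 1_{\mathcal U})\ne G(\mathbf 0)$ for some $\mathcal U$ with $|\mathcal U|\le k$.*

**Proof.** Put $P(t)=\sum_{\mathcal S}\widehat G(\mathcal S)t^{|\mathcal S|}$. For $t\in[0,1]$, this is the mean of $G$ on independent Bernoulli$(t)$ bits, so it lies in the given interval. Markov's inequality gives $|P'|\le k^2R$, and a second application gives $|P''|\le2k^4R$. The two sums equal $P'(0)$ and $P''(0)/2$.

If $G(\mathbf 1_{\mathcal U})=G(\mathbf 0)$ whenever $|\mathcal U|\le k$, then (2) gives $\widehat G(\mathcal S)=0$ for $1\le|\mathcal S|\le k$. Thus $G$ is constant. ∎

**Lemma 2.** *Let $V$ be integer-valued and of degree at most $k$ on a subcube $\mathcal Q$. Suppose its values on $\mathcal Q_j$ lie in an interval of length $R$. Then every $\mathbf x\in\mathcal Q_j$ lies in a subcube $\mathcal Q'\subseteq\mathcal Q$, with at most $4k^3R$ additional fixed coordinates, such that $V$ is constant on $\mathcal Q'_j$.*

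**Proof.** Call a set of free coordinates *balanced* if $\mathbf x$ has equally many zeros and ones on it. Given disjoint balanced sets $\mathcal B_1,\dots,\mathcal B_r$, define
$$
G(\mathbf z)=V\big(\mathbf x\text{ with }\mathcal B_i\text{ flipped for every }i\text{ with }z_i=1\big). \tag{3}
$$
All these inputs lie in $\mathcal Q_j$. Each of their coordinates is a constant, some $z_i$, or some $1-z_i$. So $G$ has degree at most $k$.

Call a balanced set *sensitive* if flipping it in $\mathbf x$ changes $V$. Take a maximal family of disjoint sensitive sets of size at most $2k$, and let $b$ be its cardinality. At least $b/2$ of these sets change $V$ in the same direction. For these sets, the linear coefficients of (3) are nonzero integers of the same sign. Lemma 1 gives $b/2\le k^2R$.

Define $\mathcal Q'$ by fixing all coordinates of the family to their values in $\mathbf x$. There are at most $2kb\le4k^3R$ of them.

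Suppose that $\mathbf y\in\mathcal Q'_j$ and $V(\mathbf y)\neq V(\mathbf x)$. Partition the coordinates where $\mathbf x$ and $\mathbf y$ differ into balanced pairs. For these pairs, the function (3) is not constant. By Lemma 1, a union of at most $k$ pairs is sensitive. This union is disjoint from the family, which contradicts maximality. ∎

### 4.2 Rigidity for Shallow Trees

**Theorem 1.** *Let $k\ge1$ and $g\ge 1$ be integers with $16k^4d\le g^2$. Let $\mathcal Q$ be a subcube with at most $d/2-g$ fixed coordinates. If every tree of a majority forest has depth at most $k$ on $\mathcal Q$, then*
$$
V(\mathbf x)=|\mathbf x|-c\qquad\text{for all }\mathbf x\in\mathcal Q .
$$

**Proof.** Call a subcube $\mathcal Q'\subseteq\mathcal Q$ *flat* if it has at most $(d-g)/2$ fixed coordinates and $V$ is constant on each of its two middle layers. These layers are nonempty because $(d-g)/2\le w$. We first prove the formula on flat subcubes, and then prove that $\mathcal Q$ is flat.

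**Part 1: The formula holds on every flat subcube $\mathcal Q'$.** Let $v_0$ and $v_1$ be the values of $V$ on $\mathcal Q'_w$ and $\mathcal Q'_{w+1}$. The function
$$
H(\mathbf x)=V(\mathbf x)-v_0-(v_1-v_0)(|\mathbf x|-w)
$$
is integer-valued and vanishes on these two layers. We show by induction that it vanishes on all higher layers of $\mathcal Q'$.

Let $\mathbf x\in\mathcal Q'$ have $|\mathbf x|\ge w+2$, and assume that $H$ vanishes on the two layers just below $\mathbf x$. Let $r$ be the number of free coordinates of $\mathcal Q'$ at which $\mathbf x$ equals $1$. Then $r\ge(g+3)/2$. Index $\mathbf z\in\{0,1\}^r$ by these coordinates, and put $G(\mathbf z)=V(\mathbf x-\sum_iz_i\mathbf e_i)$. By (2),
$$
\widehat G(\{i,j\})=V(\mathbf x)-V(\mathbf x-\mathbf e_i)-V(\mathbf x-\mathbf e_j)+V(\mathbf x-\mathbf e_i-\mathbf e_j)=H(\mathbf x).
$$
Indeed, the alternating sum cancels the affine function $V-H$, and $H$ vanishes at the last three points. Since $0\le V\le d$, Lemma 1 gives
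$$
\binom r2|H(\mathbf x)|\le k^4d .
$$
But $\binom r2>g^2/8\ge2k^4d$. Thus $|H(\mathbf x)|<1$, and so $H(\mathbf x)=0$.

The layers below $w$ are handled by the same induction, flipping free zeros instead of free ones. Therefore $H=0$ on $\mathcal Q'$.

The subcube $\mathcal Q'$ has more than $d/2$ free coordinates. Comparing its top and bottom points and using $0\le V\le d$, we get $v_1-v_0<2$. Definition 2 gives $v_0\le h<v_1$. Hence $v_0=h$ and $v_1=h+1$, and $V(\mathbf x)=|\mathbf x|-c$ on $\mathcal Q'$.

**Part 2: The subcube $\mathcal Q$ is flat.** A point $\mathbf x\in\mathcal Q_{w+1}$ has at least $g$ free ones, and flipping any of them lowers $V$ to at most $h$. Each tree changes its output for at most $k$ of these flips. Summing over the free ones gives
$$
g\,\big(V(\mathbf x)-h\big)\le\sum_i\big(V(\mathbf x)-V(\mathbf x-\mathbf e_i)\big)\le kn\le kd .
$$
In the same way, $g\,(h+1-V(\mathbf x))\le kd$ on $\mathcal Q_w$. So on each middle layer, the values of $V$ lie in an interval of length $R=kd/g$.

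Let $\mathbf x$ belong to either middle layer of $\mathcal Q$, and apply Lemma 2 at $\mathbf x$. Inside the resulting subcube, apply it again at any point of the other middle layer. The two steps together fix at most
$$
8k^3R=8k^4d/g\le g/2
$$
additional coordinates. So the middle layers stay nonempty, and the final subcube is flat. Its constant value on layer $|\mathbf x|$ is $V(\mathbf x)$, and Part 1 gives $V(\mathbf x)=|\mathbf x|-c$.

As $\mathbf x$ was arbitrary, $\mathcal Q$ is flat. Applying Part 1 to $\mathcal Q$ completes the proof. ∎

The proof does not use that $g$ is an integer. Taking the whole cube and $g=d/2$ gives $V(\mathbf 0)=-c$, which forces $c=0$. Thus no majority forest with $n<d$ has all trees of depth at most $(d/64)^{1/4}$.

### 4.3 Rigidity for Small Trees

A small tree can still have very long paths. We remove them by fixing coordinates, in a way that keeps the input under study inside the subcube.

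**Theorem 2.** *Consider a majority forest with $L$ leaves in total. Let $g\geq 1$ be an integer, and suppose that*
$$
256\,k^4d\le g^2,\qquad\text{where }k=\Big\lceil\frac dg\ln L\Big\rceil. \tag{4}
$$
*Then there is a set $\mathcal A\subseteq[d]$ with $|\mathcal A|\le g$ such that:*

1. *every leaf $\lambda$ with $\mathcal Z_\lambda\cap\mathcal A=\emptyset$ has $|\mathcal Z_\lambda|\le k$;*
2. *$V(\mathbf x)=|\mathbf x|-c$ whenever $\mathbf x$ equals $1$ on $\mathcal A$ and $|\mathbf x|\le d/2-2g$.*

**Proof.** Any family of at most $L$ subsets of $[d]$, each with more than $k$ elements, can be hit by at most $g$ elements of its union. To see this, repeatedly choose an element lying in more than a $k/d$ fraction of the sets not yet hit. After $g$ choices, fewer than $Le^{-kg/d}\le1$ sets remain.

Apply this observation to the sets $\mathcal Z_\lambda$ with more than $k$ elements. This gives $\mathcal A$ and proves the first claim.

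Now let $\mathbf x$ be as in the second claim, and let $\mathcal B\supseteq\mathcal A$ be its set of ones. Choose $\mathcal Y\subseteq[d]\setminus\mathcal B$, with $|\mathcal Y|\le g$, that hits every set $\mathcal O_\lambda\setminus\mathcal B$ with more than $k$ elements. Let $\mathcal Q$ fix $\mathcal B$ to $1$ and $\mathcal Y$ to $0$. It contains $\mathbf x$ and has at most $d/2-g$ fixed coordinates.

A leaf reached by an input from $\mathcal Q$ satisfies $\mathcal Z_\lambda\cap\mathcal A=\emptyset$ and $\mathcal O_\lambda\cap\mathcal Y=\emptyset$. Hence $|\mathcal Z_\lambda|\le k$ and $|\mathcal O_\lambda\setminus\mathcal B|\le k$. So every tree has depth at most $2k$ on $\mathcal Q$. By (4), Theorem 1 applies with $2k$ in place of $k$. ∎

## 5 Size Analysis of Tree Ensembles

### 5.1 Analysis of Tree Size with One Ensemble Layer

By Theorem 2, on a large region the number of trees voting $0$ is the number of zeros in the input minus $c$. This formula would be negative at the all-ones input, so it cannot hold everywhere. The next lemma bounds from below the number of leaves needed to depart from it.

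**Lemma 3.** *Assume (4) and $M:=w-6g\ge1$. Then, for every integer $m\ge0$,*
$$
L\ \ge\ g^2\Big(c-\frac{dm}{M}\Big)\binom{M+m}{m}.
$$

**Proof.** We may assume $c>dm/M$. Fix the set $\mathcal A$ of Theorem 2 to $1$, and put $d'=d-|\mathcal A|$ and $N=w-3g$. If at most $N$ of the remaining $d'$ features equal $1$, Theorem 2 gives
$$
n-V(\mathbf x)=(d-|\mathbf x|)-c. \tag{5}
$$

Let $\lambda$ range over the leaves labeled $0$ with $\mathcal Z_\lambda\cap\mathcal A=\emptyset$. The left side of (5) is the sum of their indicators. Put $a_\lambda=|\mathcal Z_\lambda|\le k$ and $b_\lambda=|\mathcal O_\lambda\setminus\mathcal A|$.

Average both sides of (5) over independent Bernoulli$(t)$ values of the remaining features. Every input that violates (5) has probability $t^j(1-t)^{d'-j}$ for some $j>N$. We obtain the polynomial congruence
$$
\sum_\lambda t^{b_\lambda}(1-t)^{a_\lambda}\ \equiv\ d'(1-t)-c\pmod{t^{N+1}}. \tag{6}
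$$

Define
$$
U(t)=\frac{1+t+\dots+t^{g-1}}g,\qquad
K(t)=U(t)^2\Big(\frac{1+t}2\Big)^k,\qquad
\Lambda(P)=[t^N]\,\frac{K(t)P(t)}{(1-t)^{m+1}} .
$$
The coefficients $K_i$ of $K$ are nonnegative and sum to $1$. Since (4) implies $k\le g$, the degree of $K$ is at most $3g$. The functional $\Lambda$ is linear and vanishes on multiples of $t^{N+1}$, so it takes the same value on both sides of (6).

*The left side.* A leaf with $a_\lambda\le m+1$ contributes a nonnegative amount, because $(1-t)^{a_\lambda-m-1}$ then has nonnegative coefficients.

For any other leaf, $j=a_\lambda-m-1$ satisfies $1\le j\le k$, and
$$
K(t)(1-t)^j=\frac{U(t)(1-t^g)}g\cdot\Big(\frac{1-t^2}2\Big)^{j-1}\Big(\frac{1+t}2\Big)^{k-j+1}.
$$
Every coefficient of the first factor has absolute value at most $g^{-2}$. Multiplication by $(1-t^2)/2$ or by $(1+t)/2$ does not increase the largest absolute coefficient. So this leaf contributes at least $-g^{-2}$. Altogether, $\Lambda$ of the left side is at least $-L/g^2$.

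*The right side.* For $u\ge1$ and $m\geq 0$,
$$
[t^u](1-t)^{-m-1}=\binom{u+m}m,\qquad [t^u](1-t)^{-m}=\frac m{u+m}\binom{u+m}m .
$$
Whenever $K_i\ne0$, we have $N-i\ge M\geq 1$. Therefore
$$
\Lambda\big(d'(1-t)-c\big)
=-\sum_iK_i\binom{N-i+m}m\Big(c-\frac{d'm}{N-i+m}\Big)
\le-\binom{M+m}m\Big(c-\frac{dm}M\Big).
$$
Comparing the two sides proves the lemma. ∎

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ be odd, let $1\le c\le(d-1)/2$, and put $p=\lceil c/2\rceil$. Then:*

1. *$s(d,d-2c)\le(87\,d/c)^{p}$.*
2. *If $c\le d^{1/4}/\ln^3d$, then $s(d,d-2c)\ge(10^{-6}\,d/c)^{p}$.*
3. *For every $c$ in the stated range, $s(d,d-2c)\ge\min\{d^{c/8},\ \exp(d^{1/4}/6000)\}$.*

*Both lower bounds also hold for the average tree size in any majority forest with $d-2c$ trees.*

**Proof.** We give the construction first, and then the two lower bounds.

**Part 1: Sufficiency.** Split the input as $\mathbf x=(\mathbf v,\mathbf u)$, with $\mathbf v\in\{0,1\}^{2c}$ and $\mathbf u\in\{0,1\}^n$. Every tree first reads $\mathbf v$ and so learns $j=|\mathbf v|-c\in[-c,c]$. The required output is $1$ exactly when $|\mathbf u|+j\ge h+1$.

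If $j=0$, tree $i$ outputs $u_i$. Since $d$ and $n$ are odd, the case $j<0$ reduces to the case $j>0$ by exchanging $0$ and $1$ in all inputs and outputs. So let $j\ge1$.

Divide $[n]$ into a left part with $h+1$ positions and a right part with $h$ positions. Give the left part the quota $\lceil j/2\rceil$ and the right part the quota $\lfloor j/2\rfloor$. In each part, change the earliest zeros of $\mathbf u$ to ones until the quota is met or no zero remains. Call the result $\mathbf u'$. Tree $i$ outputs $u'_i$.

We always have $|\mathbf u'|\le|\mathbf u|+j$. There are three cases.

- If both quotas are met, then $|\mathbf u'|=|\mathbf u|+j$.
- If the left quota is not met, the left part of $\mathbf u'$ consists of ones, so $|\mathbf u'|\ge h+1$.
- If only the right quota is not met, then $|\mathbf u'|\ge h+\lceil j/2\rceil\ge h+1$.

In each case, $|\mathbf u'|\ge h+1$ if and only if $|\mathbf u|+j\ge h+1$. So the vote is correct.

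To compute $u'_i$, the tree reads $u_i$. If $u_i=0$, it scans the earlier positions of the same part until it has seen as many zeros as the quota or has run out of positions. A leaf of this scan is determined by the set of zeros seen, which has at most $p$ elements. The size of the tree is therefore at most
$$
4^c\Big(1+\sum_{a=0}^p\binom ha\Big)\le16^p\sum_{a=0}^p\binom da\le\Big(\frac{16ed}p\Big)^p\le\Big(\frac{87d}c\Big)^p .
$$

**Part 2: Necessity for $c\le d^{1/4}/\ln^3d$.** The average tree size is at least $L/d$, so it suffices to bound this ratio. We may assume $L/d\le(87d/c)^p$, which gives $\ln L\le3c\ln d$. Choose
$$
\tau=\min\{c,\ln d\},\qquad g=\Big\lfloor\frac d{50\tau}\Big\rfloor,\qquad M=w-6g,\qquad m=\Big\lfloor\Big(c-\frac12\Big)\frac Md\Big\rfloor .
$$
For large $d$,
$$
g\ge\frac d{100\tau},\qquad \frac12\Big(1-\frac1{4\tau}\Big)\le\frac Md<\frac12 .
$$
The parameter $k$ in (4) is $O(c\ln^2d)=O(d^{1/4}/\ln d)$. Thus $256k^4d=O(d^2/\ln^4d)$, while $g^2\ge d^2/(10^4\ln^2d)$. So (4) holds for large $d$, uniformly in $c$.

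By the choice of $m$, we have $c-dm/M\ge1/2$. We also have $\binom{M+m}m\ge(d/c)^m$. This is clear for $m=0$, and otherwise follows from $M/m\ge d/c$. Lemma 3 and $\tau\le c$ now give
$$
\frac Ld\ge\frac{g^2}{2d}\Big(\frac dc\Big)^m\ge\frac1{2\cdot10^4\,c}\Big(\frac dc\Big)^{m+1}. \tag{7}
$$

It remains to compare $m+1$ with $p$. Since $m<c/2$, we have $m\le p-1$. In the other direction,
$$
\Big(c-\frac12\Big)\frac Md\ge\frac c2-\frac14-\frac c{8\tau},\qquad p-1\le\frac c2-\frac12 .
$$
If $\tau=c$, these inequalities give $m=p-1$. If $\tau=\ln d<c$, they give $p-1-m\le\frac34+\frac c{8\tau}\le\frac c{\ln d}$. In both cases $(d/c)^{p-1-m}\le e^c$.

Finally, $ce^c\le(2e^2)^p\le15^p$. Substituting into (7),
$$
\frac Ld\ge\frac{(d/c)^p}{2\cdot10^4\cdot15^p}\ge\Big(\frac{10^{-6}\,d}c\Big)^p .
$$

**Part 3: Necessity for every $c$.** If $\ln L>d^{1/4}/5000$, then $L/d\ge\exp(d^{1/4}/6000)$ for large $d$, and we are done.

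Otherwise take $g=\lfloor d/100\rfloor$. For large $d$ we have $g\ge d/101$, $M=w-6g\ge d/3$ and $k\le d^{1/4}/45$. Condition (4) holds because $256/45^4<1/101^2$.

Let $m=\min\{\lfloor c/4\rfloor,\lfloor d^{1/4}\rfloor\}$. Then
$$
c-\frac{dm}M\ge c-3m\ge\frac14,\qquad \binom{M+m}m\ge\Big(\frac{d^{3/4}}3\Big)^m\ge d^{m/2}.
$$
For large $d$, Lemma 3 gives
$$
\frac Ld\ge\frac{g^2}{4d}\,d^{m/2}\ge d^{(m+1)/2}.
$$
The claim follows from $m+1\ge\min\{c/4,\,d^{1/4}\}$. ∎

The first and third statements together answer the question from the introduction.

**Corollary 1.** *Let $n=n(d)\le d$ be odd. Then $s(d,n)$ is bounded by a polynomial in $d$ if and only if $d-n$ is bounded.*

### 5.2 Analysis of Tree Size with Multiple Ensemble Layers

In a *layered ensemble*, a tree may query the outputs of earlier trees as well as the features, and the last tree gives the prediction. The following construction is the standard one with binary counters (compare [14]). We include it to show that the obstruction in Theorem 3 comes from having a single voting layer.

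**Proposition 1.** *For every $\varepsilon>0$ there is a constant $s_\varepsilon$ such that, for all large odd $d$, the majority of $d$ features is computed by a layered ensemble of at most $\varepsilon d$ trees, each of size at most $s_\varepsilon$.*

**Proof.** Choose $r\ge2$ so that $b=2^r-1$ satisfies $r/(b-r)\le\varepsilon/2$. We maintain a collection of bits, weighted by powers of two, whose weighted sum is $|\mathbf x|$. Initially it consists of the features, each of weight one.

While $b$ bits have the same weight, replace them by the $r$ binary digits of their sum, with the corresponding weights. Discard bits of weight larger than $d$, since they are always zero. Each replacement uses $r$ trees of size $2^b$ and shrinks the collection by at least $b-r$ bits. So at most $\varepsilon d/2$ trees are used.

At the end, at most $b(1+\log_2d)$ bits remain. Adding them and comparing the result with $d/2$ takes $O(b\log^2d)$ two-input gates, each of which is a tree of size at most four. ∎

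With a budget of $d/2$ trees, constant size therefore suffices for a layered ensemble, while a single vote needs size $\exp(\Omega(d^{1/4}))$.

## 6 Numerical Illustration

No experiments are involved in our results. The following table lists instances of Theorem 3.

| Number of trees $n$ | Optimal tree size $s(d,n)$ |
|---|---|
| $d-2$ or $d-4$ | $\Theta(d)$ |
| $d-6$ or $d-8$ | $\Theta(d^2)$ |
| $d-10$ or $d-12$ | $\Theta(d^3)$ |
| $d-2\lceil\ln d\rceil$ | $d^{(1/2+o(1))\ln d}$ |
| at most $d-d^{1/4}$ | at least $\exp(\Omega(d^{1/4}))$ |

For a small instance of the construction, take $d=7$ and $c=2$, so that there are three trees. If three of the four bits of $\mathbf v$ equal $1$, the trees output $1$, $u_1\vee u_2$ and $u_3$. Their vote is $u_1\vee u_2\vee u_3$, as required. If all four bits equal $1$, the trees output $1$, $u_1\vee u_2$ and $1$, and the vote is always $1$.

## 7 Conclusion

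We have shown that a voting forest of polynomial-size trees needs $d-O(1)$ trees to compute the majority of $d$ features. With $d-2c$ trees, the optimal size is $(\Theta(d/c))^{\lceil c/2\rceil}$ for all $1\le c\le d^{1/4}/\ln^3d$. The lower bound concerns exact representation by hard votes. It relies on the integrality of the vote count and does not apply to trees with real-valued leaves.

For $c$ much larger than $d^{1/4}$, the size is superpolynomial, but our upper and lower bounds do not match. In particular, we do not know whether $d/2$ trees require size $2^{\Omega(d)}$.

## References

[1] J. Zhang, L. Cui, and F. B. Gouza. On deep ensemble learning from a function approximation perspective. arXiv preprint, 2018.

[2] H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 2017.

[3] D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018.

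[4] L. Breiman. Random forests. *Machine Learning*, 2001.

[5] S. Kumano and T. Akutsu. Comparison of the representational power of random forests, binary decision diagrams, and neural networks. *Neural Computation*, 2022.

[6] T. Akutsu, A. A. Melkman, and A. Takasu. On the trade-off between the number of nodes and the number of trees in a random forest. arXiv:2312.11540, 2023.

[7] T. Vidal and M. Schiffer. Born-again tree ensembles. *ICML*, 2020.

[8] Z.-H. Zhou and J. Feng. Deep forest: Towards an alternative to deep neural networks. *IJCAI*, 2017.

[9] A. S. Kulikov and V. V. Podolskii. Computing majority by constant depth majority circuits with low fan-in gates. *STACS*, 2017.

[10] K. Amano and M. Yoshida. Depth two $(n-2)$-majority circuits for $n$-majority. *IEICE Transactions on Fundamentals*, 2018.

[11] C. Engels, M. Garg, K. Makino, and A. Rao. On expressing majority as a majority of majorities. *ECCC*, 24:174, 2017.

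[12] G. Posobin. Computing majority with low-fan-in majority queries. arXiv:1711.10176, 2017.

[13] P. Hrubeš, S. Natarajan Ramamoorthy, A. Rao, and A. Yehudayoff. Lower bounds on balancing sets and depth-2 threshold circuits. *ICALP*, 2019.

[14] V. Lecomte, P. Ramakrishnan, and L.-Y. Tan. The composition complexity of majority. arXiv:2205.02374, 2022.

[15] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 1991.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[17] N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, and M. Vinyals. Complexity measures on the symmetric group and beyond. *ITCS*, 2021.

[18] M. Clegg, J. Edmonds, and R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. *STOC*, 1996.

[19] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 2001.

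[20] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
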